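# HOW MANY FUNCTION EVALUATIONS DOES A TOTALLY UNIMODULAR SEPARABLE CONVEX INTEGER PROGRAM REQUIRE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meyer showed that a separable convex integer program with totally unimodular constraints becomes a single linear program once every cost function is tabulated on its range $[\ell_i,u_i]$. We determine how much of the table is needed. For arbitrary real convex costs, $6\sum_i\log_2(u_i-\ell_i+1)$ evaluations suffice to find an exact optimum. In the worst case over constraint systems, this is within a factor of 6 of the best deterministic method, and randomization cannot improve its order. For deterministic methods the order is optimal on the circulations of every bridgeless network with $n$ arcs and bounds $\pm U$, provided that $U\ge(40n)^2$. Without total unimodularity, or with convex terms in two variables, every value of the unknown costs may be needed.

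## 1. Introduction

Consider the nonlinear integer program

$$\min\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad Ax=b,\quad \ell\le x\le u,\quad x\text{ integer},\tag{1.1}$$

where $A$ is totally unimodular (T.U.), the data are integer, and each $f_i$ is convex. An *evaluation* is a request for one number $f_i(j)$ with $j$ an integer. Put $U=\max_i(u_i-\ell_i)$ and

$$\Lambda=\sum_{i=1}^n\log_2(u_i-\ell_i+1).$$

Meyer [10] reduced (1.1) to one linear program, using up to $n(U+1)$ evaluations. For costly functions he proposed column generation, and he proved that it is finite even without bounds if an optimum exists. We ask how few evaluations any method can use.

The best general bound known to us that is independent of the cost values is $O(n^2\log U)$. It follows from the scaling method of Hochbaum and Shanthikumar [6]; see Minoux [11] for networks. Bounds of order $n\log U$ or better are known for one allocation equation [4], for polymatroids [5], and for matrices with bounded entries and bounded primal treedepth [7]. Dong et al. [3] obtain relative accuracy $\varepsilon$ for Lipschitz terms with $O(n\log(n/\varepsilon))$ single-term oracle calls. For an exact solution, however, their $\varepsilon$ must depend on the cost values. With costs such as $2^x$, their bound saves nothing over the full table.

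We show that $6\Lambda$ evaluations always suffice (Theorem 2.5). This saves a factor of $n$ over [6] and meets the counting lower bound up to a constant. Section 3 also gives lower bounds for individual matrices, where counting can be far too weak, and examples that require the full table. Section 4 shows that the method takes polynomial time. Section 5 removes the bounds: from an integer guess $z$, it uses $O(n\log(2+\|x^*-z\|_1/n))$ evaluations, where $x^*$ is any optimum.

As in [3], we keep an inner and an outer approximation of each term and refine only some of the terms. The level constraint below is borrowed from level methods [9]. The new ingredient is a linear program that chooses the refinements. Its optimal value rises by at least one for each refinement and never exceeds $3\Lambda$.

## 2. A Linear Program that Selects Breakpoints

We work under the following hypotheses:

(A) $\ell_i<u_i$ are finite integers.

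(B) The feasible set $X$ of (1.1) is non-empty.

(C) $A$ is T.U. and $b$ is integer.

(D) Each $f_i$ is real-valued and convex, and is known only through evaluations.

Let $P=\{x\mid Ax=b,\ \ell\le x\le u\}$, and let $R_i$ be the set of points at which $f_i$ has been evaluated. We use three convex piecewise-linear functions:

- $\tilde f_i$ interpolates $f_i$ at all integers of $[\ell_i,u_i]$.
- $\hat f_i$ interpolates $f_i$ on $R_i$, and is $+\infty$ outside the convex hull of $R_i$.
- $\check f_i$ is the maximum of the known *unit lines*, that is, the lines through $(j,f_i(j))$ and $(j+1,f_i(j+1))$ with $j,j+1\in R_i$.

By convexity, $\check f_i\le\tilde f_i\le\hat f_i$. New evaluations can only raise $\check f_i$ and lower $\hat f_i$. The *restricted program* is

$$\tau=\min\Big\{\sum_i\hat f_i(x_i)\ \Big|\ x\in P\Big\}.\tag{2.1}$$

We use the following result of Meyer [10, Theorem 3.1 and Corollary 3.3]: if $\tau$ is finite, then (2.1) has an integer optimal solution $\hat x$, and any optimal extreme point of its $\lambda$-formulation supplies one. Since $\sum_i f_i(\hat x_i)\le\tau$, the optimal value of (1.1) is at most $\tau$.

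For $h$ a power of two, a *window of size $h$* for variable $i$ is a set

$$\{\ell_i+kh,\dots,\ell_i+(k+1)h-1\},\qquad k\text{ integer}.$$

A *block* is a non-empty intersection of a window with $[\ell_i,u_i]$, labelled by its variable and its window. To *split* a block is to replace it by the blocks of the two halves of its window. The current blocks of variable $i$ will partition its range, and $R_i$ will consist of their endpoints. A split therefore costs at most two evaluations. A current block is *open* if it has at least three points.

Let $L_i=\lceil\log_2(u_i-\ell_i+1)\rceil$. We start with the two blocks of window size $2^{L_i-1}$, at a cost of at most four evaluations per variable. At all times, two consecutive points of $R_i$ are either adjacent integers or the endpoints of an open block.

To a block $C$ of window size $h$ we attach the weight function

$$w_C(j)=\begin{cases}2,&j\in C,\\ \max\{0,\ 1-\operatorname{dist}(j,C)/h\},&j\notin C.\end{cases}\tag{2.2}$$

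**Lemma 2.1:** Fix $i$, $h$ and an integer $j\in[\ell_i,u_i]$. The sum of $w_C(j)$ over all blocks of variable $i$ with window size $h$ is at most 3.

**Proof:** Let $j$ be the $k$-th point of its window. That window contributes 2. The adjacent windows are at distances $k$ and $h+1-k$, so together they contribute at most $(1-k/h)+(k-1)/h<1$. The others contribute nothing. □

Let $\lambda_i=(\lambda_{ij})$ be a probability vector on the integers of $[\ell_i,u_i]$, with mean $x_i=\sum_j j\lambda_{ij}$. For a block $C$ of variable $i$, put

$$W_C(\lambda)=\sum_j\lambda_{ij}w_C(j).$$

The next lemma shows that if $\lambda_i$ is not concentrated near $C$, its spread makes up for our ignorance of $f_i$ inside $C$. The size of the costs plays no role.

**Lemma 2.2:** Let $C=\{p,\dots,q\}$ be an open block of variable $i$, and let $L$ be the line that agrees with $f_i$ at $p$ and $q$. If $W_C(\lambda)\le1$, then

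$$\sum_j\lambda_{ij}\check f_i(j)\ge L(x_i).$$

Equality is possible only if $\tilde f_i=L$ on $[p,q]$.

**Proof:** If $p>\ell_i$, the unit line on $[p-1,p]$ is known, and it equals $L(t)+\gamma^-(p-t)$ with $\gamma^-\ge0$. If $q<u_i$, the unit line on $[q,q+1]$ is known, and it equals $L(t)+\gamma^+(t-q)$ with $\gamma^+\ge0$. At least one of these lines exists. Let $\gamma$ be the least of those $\gamma^\pm$ that are defined.

For $j\notin C$, the line on the side of $j$ gives
$$\check f_i(j)\ge L(j)+\gamma\operatorname{dist}(j,C).$$
For $j\in C$, the line attaining $\gamma$ gives
$$\check f_i(j)\ge L(j)-\gamma(h-1).$$

Put $\mu=\sum_{j\in C}\lambda_{ij}$ and $\delta=\sum_j\lambda_{ij}\min\{\operatorname{dist}(j,C),h\}$. Then $W_C(\lambda)=1+\mu-\delta/h$, so $\delta\ge h\mu$. Moreover $\delta>0$, since $\delta=0$ would force $\mu=1$. Hence

$$\sum_j\lambda_{ij}\check f_i(j)-L(x_i)\ \ge\ \gamma\big(\delta-(h-1)\mu\big)\ \ge\ \gamma\delta/h\ \ge\ 0.$$

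Equality forces $\gamma=0$. Then $L$ is a unit line, so $L\le\tilde f_i$. It is also a chord, so $L\ge\tilde f_i$ on $[p,q]$. □

Let $\mathcal O$ be the family of open blocks, and let $\mathcal S$ be the family of blocks split so far. Initially $\mathcal S$ is empty. The *selection program* is

$$\begin{aligned}V=\min_\lambda\quad&\sum_{C\in\mathcal S}W_C(\lambda)+\sum_{C\in\mathcal O}\max\{0,\ W_C(\lambda)-1\}\\ \text{s.t.}\quad&\sum_j\lambda_{ij}=1,\quad \sum_j j\lambda_{ij}=x_i\quad(i=1,\dots,n),\\ &Ax=b,\quad\lambda\ge0,\quad\sum_{i,j}\lambda_{ij}\check f_i(j)\le\tau.\end{aligned}\tag{2.3}$$

With one extra variable per open block, this is a linear program. It is always feasible: if $x^*$ solves (1.1), the unit masses at the points $x_i^*$ satisfy its constraints. The procedure is as follows.

(2.4) Solve (2.1), obtaining $\tau$ and an integer optimal solution $\hat x$.

(2.5) Solve (2.3), obtaining an optimal solution $\lambda^*$.

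(2.6) If no open block has $W_C(\lambda^*)>1$, stop and return $\hat x$. Otherwise split every such block and return to (2.4).

**Lemma 2.3:** If the procedure stops, then $\hat x$ solves (1.1).

**Proof:** Let $x\in P$ be the vector of means of $\lambda^*$. Take any closed interval between consecutive points of $R_i$ that contains $x_i$, and let $L$ be the line that agrees with $\hat f_i$ on it. If the interval has length one, then $\check f_i\ge L$. Otherwise Lemma 2.2 applies. In both cases
$$\sum_j\lambda^*_{ij}\check f_i(j)\ge L(x_i)=\hat f_i(x_i).$$
Consequently

$$\tau\le\sum_i\hat f_i(x_i)\le\sum_{i,j}\lambda^*_{ij}\check f_i(j)\le\tau.$$

Thus $x$ solves (2.1), and equality holds for each $i$. By the equality case of Lemma 2.2, $\hat f_i=\tilde f_i$ on every such interval containing $x_i$; for intervals of length one this is automatic.

The two objectives therefore agree on a neighborhood of $x$ in $P$. Hence $x$ is a local minimizer of $\sum_i\tilde f_i$ on $P$, and by convexity a global one. Every point of $X$ then costs at least $\tau$, while $\hat x$ costs at most $\tau$. □

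**Lemma 2.4:** If $k$ blocks are split in (2.6), then $V$ increases by at least $k$.

**Proof:** Let $G$ be the objective of (2.3) before the splits. Form $G^\circ$ from $G$ by replacing $\max\{0,W_C-1\}$ with $W_C-1$ for each of the $k$ blocks.

Since $W_C(\lambda^*)>1$ for these blocks, $G^\circ=G$ near $\lambda^*$. So $\lambda^*$ is a local minimizer of the convex function $G^\circ$ on the old feasible set. It follows that $G^\circ\ge V$ throughout that set.

The splits move the $k$ blocks into $\mathcal S$ and add non-negative terms for their children. The new objective is therefore at least $G^\circ+k$. The new feasible set lies inside the old one, because no $\check f_i$ has decreased and $\tau$ has not increased. □

**Theorem 2.5:** Under (A)–(D), the procedure (2.4)–(2.6) solves (1.1) with at most $6\Lambda$ evaluations and at most $3\Lambda+1$ iterations.

**Proof:** Initially $V\ge0$, so by Lemma 2.4 the number of splits made is at most the current value of $V$.

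A block of variable $i$ in $\mathcal S\cup\mathcal O$ has window size between $4$ and $2^{L_i-1}$. Evaluating the objective at the unit masses of an optimum $x^*$ and applying Lemma 2.1 gives

$$V\le3\sum_i\max\{0,L_i-2\}.$$

The number of evaluations is thus at most $\sum_i\big(4+6\max\{0,L_i-2\}\big)\le6\Lambda$. Every iteration but the last makes a split. □

## 3. Lower Bounds

In this section a method knows the constraints, receives exact values, and may do unlimited computation. We first record the counting bound (compare [4, 7]). The costs must be chosen so that an exact real answer carries only one bit.

**Theorem 3.1:** For any constraint system in (1.1), a deterministic method needs at least $\log_2|X|$ evaluations in the worst case. A randomized method that succeeds with probability at least $1/2$ on every input needs at least $\log_2|X|-1$.

**Proof:** Translate so that $\ell=0$. For $a\in X$, let
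$$f_i(j)=2^{-j}\quad(j\le a_i),\qquad f_i(j)=2^j\quad(j>a_i).$$
Successive differences increase, so $f_i$ is convex. Its unique minimizer is $a_i$, and hence $a$ is the unique optimum.

On this family each evaluation has at most two possible answers. Once its random choices are fixed, a method using at most $q$ evaluations is correct for at most $2^q$ points $a$. Averaging over $a$ and over the random choices gives both claims. □

When $X$ is the whole box, $\log_2|X|=\Lambda$. Thus **the worst-case deterministic number of evaluations lies between $\Lambda$ and $6\Lambda$**.

Counting says little when $X$ is small, as it is for the constraints $x_1=\dots=x_n$. One might hope that $O(n+\log|X|)$ evaluations always suffice. The next two results rule this out. The argument is a resisting oracle in the style of [13]; see [1] for finite sums in high dimension.

Call convex functions $\varphi_1,\dots,\varphi_k$ on the real line *$H$-admissible* if each equals $t^2$ for $|t|\ge H$, and their sum has a unique minimizer, which lies in $[-H/2,H/2]$.

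**Lemma 3.2:** Let $H\ge40$. Evaluations of $k$ functions can be answered so that some $H$-admissible family is always consistent with the answers. Moreover, after at most $(k/4)\log_{80}(H/40)$ evaluations, there are two such families whose sums have no common minimizer over the integers.

**Proof:** Let $\beta$ be the odd function given for $s\ge0$ by
$$\beta(s)=\begin{cases}s,&s\le1/2,\\ 8(1-s)^2-12(1-s)^3,&1/2\le s\le1,\\ 0,&s\ge1.\end{cases}$$
It is continuously differentiable, and $|\beta''|\le20$ on each piece.

We maintain a consistent family and an interval $I=[c-h,c+h]$ with three properties:

- On $I$, each $\varphi_i$ is $t^2$ plus an affine function.
- The sum is minimized at $c$.
- At most $q=\lfloor k/2\rfloor$ answered evaluations have their argument in $I$.

Initially $\varphi_i(t)=t^2$, $c=0$ and $h=H$.

Some number $k'\ge k/2$ of the functions have not been evaluated in $I$. A *move* adds
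$$\mp\frac{k}{20k'}\,h^2\,\beta\Big(\frac{t-c}{h}\Big)$$
to each of them, with a common sign. This changes no earlier answer. It preserves convexity, because the added second derivative has absolute value at most 2.

On $[c-h/2,c+h/2]$ the sum becomes $k(t-c)^2\mp kh(t-c)/20$ plus a constant. Its minimizer is now $c\pm h/40$. We take this point as the new center and $h/80$ as the new radius. The first two properties persist, and the two possible new intervals are disjoint. The center always satisfies $|c|<H/39$.

Requests are answered from the current family, unless a request would be the $(q+1)$-st in $I$. In that case we first make the move whose new interval contains at most $\lfloor(q+1)/2\rfloor\le q$ of these $q+1$ requests. We then answer from the new family.

Each move requires at least $(q+1)/2>k/4$ new requests. After at most $(k/4)\log_{80}(H/40)$ requests, therefore, $h\ge40$. The two possible next moves give real minimizers at distance at least 2. An integer minimizer is at distance less than 1 from the real one, so the two families share none. □

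**Theorem 3.3:** Let $A$ be T.U. with $n$ columns, and suppose that each coordinate is non-zero in some solution of $Ax=0$. Let $U\ge40n$ be an integer. On the constraints $Ax=0$, $-U\le x_i\le U$, every deterministic method needs at least

$$\frac N4\log_{80}\frac{U}{40n}$$

evaluations in the worst case. Here $N=n/3$ if $A$ is the node-arc matrix of a network, and $N=n/(6+6\log_2n)$ in general.

**Proof:** Fix a column basis of $A$. For each nonbasic index $k$, let $g^k$ be the solution of $Ag=0$ that is 1 at $k$ and 0 at the other nonbasic indices. Its entries are $0,\pm1$, and every solution of $Ax=0$ satisfies $x=\sum_kx_kg^k$.

Let $K$ be a set of nonbasic indices. For $k\in K$, let $G_k$ be the set of coordinates at which $g^k$ is non-zero and every other $g^{k'}$ with $k'\in K$ is zero. These sets are disjoint, and $k\in G_k$. Run Lemma 3.2 separately on each $G_k$ with $H=U/n$. The costs are:

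- $f_i(t)=\varphi_i(g_i^kt)$ for $i\in G_k$;
- $f_i(t)=(2Un+1)|t|$ for nonbasic $i\notin K$;
- $f_i=0$ otherwise.

Put $\Phi_k=\sum_{i\in G_k}\varphi_i$. For a feasible $x$, let $\sigma$ be the sum of $|x_i|$ over the nonbasic $i\notin K$. For $i\in G_k$ we have $|g_i^kx_i-x_k|\le\sigma$, and $\varphi_i$ is $2U$-Lipschitz on $[-U,U]$. Hence

$$\sum_if_i(x_i)\ge\sum_{k\in K}\Phi_k(x_k)+\sigma,$$

with equality when $\sigma=0$.

Take $\sigma=0$ and let each $x_k$, $k\in K$, be an integer minimizer of $\Phi_k$. Then $|x_k|\le H$, so the resulting point is feasible. It follows that in every optimum each $x_k$ minimizes $\Phi_k$ over the integers. By Lemma 3.2, a correct method must make more than $(|G_k|/4)\log_{80}(H/40)$ evaluations in each $G_k$. It remains to arrange that $\sum_k|G_k|\ge N$.

*General matrices.* We use the sampling argument familiar from unique coverage [2]. Coordinate $i$ is non-zero in $d_i\ge1$ of the vectors $g^k$. For some integer $r\ge0$, at least $n/(1+\log_2n)$ coordinates have $2^r\le d_i<2^{r+1}$. Put each nonbasic index into $K$ independently with probability $\theta=2^{-r-1}$. Each of those coordinates lies in some $G_k$ with probability
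$$d_i\theta(1-\theta)^{d_i-1}\ge 1/(2e)>1/6.$$
Some choice of $K$ therefore gives the required sum.

*Networks.* We use an argument of Jaeger [8]. Ignore directions, and call two arcs equivalent if they lie on the same cycles. Keep one representative of each class, weight it by the size of the class, and contract the other arcs. The contracted arcs form a forest, because a cycle meeting a class contains all of it.

The network has no bridge, and two arcs forming a cut are equivalent. Each component of the contracted graph is therefore 3-edge-connected. Doubling its edges makes it 6-edge-connected, so it then has three edge-disjoint spanning trees [12]. Each representative is missed by at least one of the three trees. One tree thus misses at least a third of the weight of the component.

These trees, together with the contracted arcs, form a basis. Let $K$ consist of all nonbasic arcs. The whole class of $k\in K$ lies in $G_k$, and so $\sum_k|G_k|\ge n/3$. □

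For $U\ge(40n)^2$, Theorems 2.5 and 3.3 give the deterministic order $\Theta(n\log U)$ on every bridgeless network.

Finally, we show that Theorem 2.5 extends neither to general matrices nor to the vector variables considered in [10, Section 3].

**Example 3.4:** Let $U=2^k-1$. Take variables $x_1,\dots,x_r\in[0,U]$ and binary variables $v_p,y_{pq},s_{pq},s'_{pq}$ for $0\le p,q<k$. Impose $x_1=\dots=x_r$ and

$$x_1=\sum_p2^pv_p,\qquad y_{pq}+s_{pq}=v_p,\qquad y_{pq}+s'_{pq}=v_q.\tag{3.1}$$

Give $y_{pq}$ the known cost $-r2^{p+q}y_{pq}$. Give $x_i$ the cost $f_i(j)=j^2+\varepsilon_i(j)$, where the numbers $\varepsilon_i(j)\in[-\tfrac12,\tfrac12]$ are arbitrary. Second differences are non-negative, so $f_i$ is convex. The other variables cost nothing.

At an optimum $y_{pq}=v_pv_q$, and the known costs add up to $-rx_1^2$. The problem is then to minimize $\sum_i\varepsilon_i(j)$ over $j$.

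Answer every request with $\varepsilon_i(j)=0$, and suppose that some pair $(i,j)$ is never requested. If the method returns $x_1=j$, set $\varepsilon_i(j)=\frac12$. Otherwise set $\varepsilon_i(j)=-\frac12$. With all other entries zero, the returned point is not optimal. A deterministic method therefore needs all $r(U+1)$ values, although there are only $r+O(\log^2U)$ variables.

**Example 3.5:** The same happens with T.U. constraints if known convex terms in two variables are allowed.

Replace each term $\alpha v$ of (3.1), where $\alpha>0$, by its own new variable $v'\in[0,U]$. For each such term, add a copy $v''$ of $v$ and the cost $M|v'-\alpha v''|$. Join each variable to its copies by a chain of equalities.

The constraint matrix is now block diagonal. Its blocks are incidence matrices of trees and single rows of entries $\pm1$, so it is T.U. The pairs $(v',v'')$ are disjoint. For large $M$ all penalties vanish at an integer optimum, and the problem is that of Example 3.4.

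## 4. Computational Considerations

As written, (2.3) has a column for every integer in every range. Few of these columns are needed. For variable $i$, keep $\ell_i$, $u_i$, and each integer at which $\check f_i$ or one of the weights $w_C$, $C\in\mathcal S\cup\mathcal O$, has a non-zero second difference. Each corner of $\check f_i$ accounts for at most two such integers, and each weight for at most six.

Between consecutive kept points, all these functions are affine on the integers. Mass at a discarded point can therefore be divided between the two nearest kept points without changing the mean, the objective, or any constraint.

Thus, if $A$ has $m$ rows, both (2.1) and (2.3) have $O(\Lambda)$ variables and $O(m+\Lambda)$ constraints. For rational costs, the running time is polynomial in the size of the data and of the values returned. We claim a saving in evaluations only, and no improvement in arithmetic work.

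The choice of breakpoints matters. The rule in [10, Section 4] adds only the neighbors of the current solution. Take one variable in $[0,U]$ with $U$ even, the cost $(x-U/2)^2$, and the initial breakpoints $\{0,U\}$. With extreme-point solutions, that rule advances one unit at a time and makes at least $U/2$ evaluations.

## 5. The Unbounded Case

We now allow infinite bounds and replace the finiteness result of [10, Theorem 5.4] by a count.

**Theorem 5.1:** Assume (C) and (D), and let the bounds $\ell_i<u_i$ be integer or infinite. Let $z$ be a given integer vector with $\ell\le z\le u$, not necessarily satisfying $Az=b$. If (1.1) has an optimal solution $x^*$, then an optimal solution can be found and verified with

$$O\big(n\log(2+\|x^*-z\|_1/n)\big)$$

evaluations. The distance $\|x^*-z\|_1$ need not be known.

**Proof:** Translate so that $z=0$, and align all windows at 0. We describe a trial with parameter $s\ge4$, a power of two.

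Intersect each range with $[-ns,ns]$. Start with the blocks of the windows $[-s,-1]$ and $[0,s-1]$. The rest of the range forms at most two *tails*, each with parameter $r=s$:

- The right tail is $\{j\ge r\}$, with weight $2\max\{j,0\}/r$.
- The left tail is $\{j<-r\}$, with weight $2\max\{-j,0\}/r$.

Empty sets are discarded, and tails count as members of $\mathcal O$. Splitting a tail produces the block of the window $[r,2r-1]$ or $[-2r,-r-1]$, and a tail with parameter $2r$.

We evaluate the endpoints of blocks and the innermost point of each tail, so a split still costs at most two evaluations. If a single block covers an entire range, we split it at the outset until there are two. Now run (2.4)–(2.6), omitting the last constraint of (2.3) while $\tau=+\infty$.

Lemma 2.2 for blocks and Lemma 2.4 hold unchanged. If the procedure stops, each right tail has $W\le1$, so the mean satisfies $x_i\le r/2<r$. The same holds on the left. A neighborhood of $x_i$ in its range thus lies in the convex hull of $R_i$. Hence $\tau$ is finite, and the proof of Lemma 2.3 shows that $\hat x$ is optimal for the truncated ranges.

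Suppose that $\|x^*\|_1\le ns$, so that the unit masses at $x^*$ are feasible in (2.3). We bound the total weight at a point $j$.

- Tails contribute at most $\sum_{r=s,2s,\dots}2|j|/r=4|j|/s$.
- Blocks with $h\le s$ contribute at most $3\log_2s$, by Lemma 2.1.
- For $h\ge2s$, the windows $[-h,-1]$ and $[0,h-1]$ never occur. Size $h$ therefore contributes at most $|j|/h$ if $|j|<h$, and at most $3\le3|j|/h$ otherwise. These sizes together contribute at most $3|j|/s$.

The trial consequently stops after at most
$$3n\log_2s+7\|x^*\|_1/s\le3n\log_2s+7n$$
splits, and returns an optimum of (1.1).

Run trials with $s=4,16,256,\dots$, squaring $s$ each time. Abandon a trial if (2.3) is infeasible or if this number of splits would be exceeded.

When a trial returns $\hat x$, solve the restricted program with the breakpoints $\{\hat x_i-1,\hat x_i,\hat x_i+1\}\cap[\ell_i,u_i]$. This takes at most $3n$ evaluations. If $\hat x$ is optimal there, it is a local and hence a global minimizer of $\sum_i\tilde f_i$ on $P$. Conversely, an optimum of (1.1) passes this test, because the restricted program has an integer optimum.

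Each trial costs $O(n\log s)$ evaluations, and these bounds grow geometrically. The last trial has $s\le\max\{4,(\|x^*\|_1/n)^2\}$. □

The order is best possible when $\|x^*-z\|_1\ge n\ge2$. For the allocation constraints $\sum_ix_i=r$, $x\ge0$, with $z=0$, Theorem 3.1 requires
$$\log_2\binom{r+n-1}{n-1}\ge(n-1)\log_2\Big(1+\frac r{n-1}\Big)$$
evaluations. Theorem 5.1 thus extends the count that Frederickson and Johnson [4] obtained for this one equation to all T.U. systems.

## 6. Conclusions

In the worst case, an exact solution of (1.1) requires $\Theta(\sum_i\log(u_i-\ell_i+1))$ of the values in Meyer's table. This number is attained by linear programming, whatever the size of the costs, and it has an analogue without bounds. The saving can disappear entirely with general matrices or with terms in two variables.

Two questions remain open. One is the best constant, which lies between 1 and 6. The other is whether the factor $\log n$ in Theorem 3.3 can be removed for T.U. matrices that do not come from networks.
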